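# WHITE NOISE ASYMPTOTICS OF ENTROPY RISK UNDER JEFFREYS' CONDITION

Claude

*Autonomous unpublished manuscript*

### Abstract

Relative entropy risk is studied for families of densities of finite or infinite dimension. The family is assumed to be totally bounded in Hellinger distance, and the symmetrized Kullback–Leibler distance between nearby members is assumed to be uniformly asymptotic to four times the squared Hellinger distance. The cumulative Bayes and minimax risks of $n$ independent observations are then shown to agree, uniformly over priors, with those for observing twice the root density in white noise. The minimax risks have ratio tending to one, and difference tending to zero when the doubling dimension is finite. No smoothness of the densities is required. For regular families indexed by an infinite dimensional ellipsoid, the minimax risk is evaluated to first order by a Fisher determinant formula. Finally, for densities lying between two multiples of a fixed density, a sample of Poisson size is shown to lie between two white noise experiments for the squared error estimation of every bounded functional.

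*AMS subject classifications.* Primary 62C10, 62C20; secondary 62B15, 62G07.

*Key words and phrases.* Bayes risk, minimax redundancy, mutual information, Hellinger distance, Jeffreys' prior, white noise, comparison of experiments.

---

**1. Introduction.** This paper concerns the relative entropy risk of independent and identically distributed observations from a family of any dimension. For totally bounded families that satisfy one local condition, we show that the Bayes and minimax risks are asymptotically those of a Gaussian problem, which depends on the family only through its Hellinger distances. The error is small enough to preserve the constant term in finite dimensions and the leading constant in infinite dimensions.

Let $\{p_\theta:\theta\in\Omega\}$ be a family of at least two probability densities with respect to a $\sigma$-finite measure $\lambda$ on a complete separable metric space. We identify $\theta$ with its density and give $\Omega$ the Hellinger metric,
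$$h^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,d\lambda .$$
A prior $w$ is a Borel probability measure on $\Omega$, and $\Theta$ has law $w$. We use jointly measurable versions of the densities. With $D$ denoting relative entropy, the Bayes risk and the minimax risk are
$$R_n(w)=\inf_q\int D(p_\theta^n\|q)\,w(d\theta)=I(\Theta;X^n),\qquad R_n=\inf_q\sup_\theta D(p_\theta^n\|q). \tag{1.1}$$
They are cumulative risks of sequential density estimation, and also redundancies of universal codes.

For smooth families on a compact set in $\mathbf R^d$, with Fisher information $I(\theta)$, Clarke and Barron (1990, 1994) obtained
$$R_n=\frac d2\log\frac n{2\pi e}+\log\int_\Omega\sqrt{\det I(\theta)}\,d\theta+o(1), \tag{1.2}$$
and showed that Jeffreys' prior is asymptotically least favorable. Neither term of (1.2) has a meaning in infinite dimensions. We ask what general statement (1.2) is an instance of.

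Jeffreys (1946) arrived at his prior by noting that
$$J(\theta,\theta')=D(p_\theta\|p_{\theta'})+D(p_{\theta'}\|p_\theta)$$
and $4h^2(\theta,\theta')$ agree to second order. We call their uniform local agreement *Jeffreys' condition*. It involves no derivative and no dimension. It suggests regarding $2\sqrt{p_\theta}$ as a point of $L^2(\lambda)$ and observing that point in Gaussian noise:
$$Y_t=2t\sqrt{p_\theta}+B_t . \tag{1.3}$$
Here the coordinates of $B_t$ in an orthonormal basis are independent standard Brownian motions. Let $G_t(w)=I(\Theta;Y_t)$ and $G_t$ be the risks (1.1) for this experiment.

Our main result is that, under total boundedness and Jeffreys' condition,
$$\sup_w|R_n(w)-G_n(w)|=o(1+d_n). \tag{1.4}$$
The effective dimension $d_n$ is defined in Section 2. It is always at most $2G_n$, so $R_n/G_n\to1$. It is bounded when the doubling dimension is finite, and then $R_n-G_n\to0$. Jeffreys' condition is necessary as well as sufficient for a local form of the equivalence.

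For regular families indexed by an infinite dimensional ellipsoid $\{\sum a_j^2\theta_j^2\le1\}$, we solve the Gaussian problem and obtain
$$R_n\sim\sup_{\theta,S}\ \frac12\log\det\bigl(1+nI(\theta)^{1/2}SI(\theta)^{1/2}\bigr). \tag{1.5}$$
The supremum is over points $\theta$ and covariance operators $S$ with $\sum a_j^2(\theta_j^2+S_{jj})\le1$. This formula takes the place of (1.2).

The method also applies to squared error. Suppose that $ap_0\le p_\theta\le bp_0$. We show that, for estimating any bounded functional, a sample of Poisson size with mean $t$ is at least as good as observing $p_\theta$ in white noise of variance $bp_0/t$. It is at most as good as observing it with variance $ap_0/t$. These inequalities have no remainder term.

We now describe the relation to earlier work. Xie and Barron (1997) extended (1.2) to the whole multinomial simplex. For general families, Haussler and Opper (1997) and Yang and Barron (1999) related the order of growth of the risks to metric entropy. Their upper and lower bounds do not in general give the leading constant. Mourtada (2023) characterized the order of the Gaussian risk for arbitrary sets of means. Sharp nonparametric constants are known for particular classes, notably ellipsoids: see Pinsker (1980) and Efroimovich and Pinsker (1982) for squared error, and Xu and Liang (2010) for Gaussian predictive densities.

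The experiment (1.3) is that of Nussbaum (1996). He proved that it is asymptotically equivalent to sampling, in Le Cam's sense, for densities bounded below with Hölder smoothness above $1/2$. That equivalence concerns bounded losses, and it fails at smoothness $1/2$ (Brown and Zhang, 1998). Our results have no such threshold. In Section 6 we exhibit a family to which they apply, but for which no constant multiple of the sample size lets sampling match white noise under all bounded losses.

The proofs exchange the observations one at a time. This is Lindeberg's method, and it is also how the channel orderings of Körner and Marton (1977) pass to products; see Polyanskiy and Wu (2020). Gaussian universality of mutual information for low rank matrix models was proved by Krzakala, Xu and Zdeborová (2016) and Deshpande, Abbe and Montanari (2017). Teh and Polyanskiy (2023) compared scalar Poisson and Gaussian mixtures in total variation. The point of the present argument is that the cost of each exchange is bounded by a small multiple of the current *posterior* variance. These variances sum to at most a constant times the risk itself.

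Section 2 gives the conditions and four theorems. Sections 3 to 5 contain the proofs, and Section 6 gives applications.

**2. Conditions and Statements of the Main Results.** Put $\Delta=J-4h^2$. Then $\Delta(\theta,\theta')=\int g(\sqrt{p_\theta},\sqrt{p_{\theta'}})\,d\lambda$, where
$$g(y,z)=(y^2-z^2)\log\frac{y^2}{z^2}-4(y-z)^2=4(y-z)^2(\ell\coth\ell-1),\qquad \ell=\tfrac12\log\frac yz .$$
Since $0\le\ell\coth\ell-1\le\ell^2/3$,
$$0\le\Delta(\theta,\theta')\le\tfrac1{12}\,\|\log(p_\theta/p_{\theta'})\|_\infty^2\;h^2(\theta,\theta'). \tag{2.1}$$

**Condition 1:** *$\Omega$ is totally bounded in the metric $h$.*

**Condition 2 (Jeffreys' condition):** *For every $\delta>0$ there is an $r>0$ such that $\Delta(\theta,\theta')\le\delta^2h^2(\theta,\theta')$ whenever $h(\theta,\theta')\le r$.*

The first theorem holds at every sample size and uses neither condition.

**Theorem 1:** a) *For every family, every prior and every $n$,*
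$$R_n(w)\ge G_{n/2}(w).$$
*The factor $1/2$ cannot be replaced by a larger constant.*

b) *Let $0<\delta\le1$ and $\eta\ge0$. Suppose that $\Omega$ is a union of $N$ Borel sets, within each of which $\Delta\le\delta^2h^2+\eta$. Then, with an absolute constant $C$, every prior satisfies*
$$|R_n(w)-G_n(w)|\le C\delta R_n(w)+Cn\eta/\delta+\log N. \tag{2.2}$$

c) *If $R_1(w)\le(1+\delta)G_1(w)$ for every prior on $\{\theta,\theta'\}$, then $\Delta(\theta,\theta')\le4\delta h^2(\theta,\theta')$.*

**Remark:** By b) and c), Condition 2 holds if and only if $R_n(w)/G_n(w)\to1$, uniformly in $n$, as the diameter of the support of a nondegenerate prior $w$ tends to zero.

The next theorem also treats the individual risks
$$r_n=\inf_{\hat p}\sup_\theta E_\theta D\bigl(p_\theta\|\hat p(X^n)\bigr),\qquad \rho_t=\inf_{\hat u}\sup_\theta\tfrac12E_\theta\|\hat u(Y_t)-2\sqrt{p_\theta}\|^2 .$$
The effective dimension is $d_t=\sup_{0<s\le t}2s\rho_s$. For an unrestricted normal mean in $\mathbf R^d$, the corresponding quantity equals $d$.

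**Theorem 2:** *Assume Conditions 1 and 2.*

a) *There is a sequence $\varepsilon_n\to0$ such that every prior satisfies*
$$|R_n(w)-G_n(w)|\le\varepsilon_n\bigl(1+\min\{d_n,G_n(w)\}\bigr). \tag{2.3}$$
*Consequently $R_n-G_n=o(1+d_n)$ and $R_n/G_n\to1$.*

b) *For every fixed $0<\gamma<1$,*
$$\rho_{(1+\gamma)n}-o\Bigl(\frac{1+d_{2n}}n\Bigr)\le r_n\le\rho_{(1-\gamma)n}+o\Bigl(\frac{1+d_n}n\Bigr). \tag{2.4}$$
*In particular, if $\rho_t\sim ct^{-\alpha}$ with $c>0$ and $0<\alpha\le1$, then $r_n\sim cn^{-\alpha}$.*

Theorem 2 reduces the problem to a Gaussian one, but does not solve that problem for every family. We solve it to first order under the following condition.

**Condition 3:** *The parameter set is the ellipsoid $\Omega=\{\theta\in\ell^2:\|\theta\|_A\le1\}$, where $\|\theta\|_A^2=\sum a_j^2\theta_j^2$ and $0<a_j\to\infty$. The map $\theta\mapsto p_\theta$ is one to one. There are bounded, positive, boundedly invertible operators $I(\theta)$, norm continuous in $\theta\in\Omega$, such that for each $\theta_0\in\Omega$ both $J(\theta,\theta')$ and $4h^2(\theta,\theta')$ equal*
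$$(1+o(1))\,\langle\theta-\theta',I(\theta_0)(\theta-\theta')\rangle$$
*as $\theta,\theta'\in\Omega$ tend to $\theta_0$ in $\ell^2$.*

Define
$$\Gamma(\theta,x)=\sup\Bigl\{\tfrac12\log\det\bigl(1+I(\theta)^{1/2}SI(\theta)^{1/2}\bigr):\ S\ge0,\ \sum_ja_j^2S_{jj}\le x\Bigr\}.$$

**Theorem 3:** *Under Condition 3,*
$$R_n\sim\Gamma_n:=\sup_{\theta\in\Omega}\Gamma\bigl(\theta,\,n(1-\|\theta\|_A^2)\bigr). \tag{2.5}$$

**Remark:** The proof gives priors that attain any fixed fraction below one of the minimax risk. They are conditioned Gaussian measures that concentrate near a single density.

For the last theorem, fix a positive probability density $p_0$ and let
$$Z_t=t\,p_\theta/\sqrt{p_0}+B_t .$$
This experiment differs from (1.3) in being linear in the density. Let $\Pi_t$ be a sample from $p_\theta$ whose size is Poisson with mean $t$.

Let $T$ be a bounded measurable map from $\Omega$ to a separable Hilbert space. For data $\mathcal D$, write $V(\mathcal D)$ for the Bayes risk of estimating $T(\theta)$ under squared error. Given two priors $w_1,w_0$, write $K(\mathcal D)$ for the relative entropy between the corresponding marginal laws of $\mathcal D$. When $w_1$ is a point mass, $K$ is the risk at that point of the Bayes strategy for $w_0$.

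**Theorem 4:** *Suppose that $ap_0\le p_\theta\le bp_0$ for all $\theta$, where $0<a\le b<\infty$. For all $t>0$, all such $T$ and all priors,*
$$V(Z_{t/a})\le V(\Pi_t)\le V(Z_{t/b}), \tag{2.6}$$
$$K(Z_{t/b})\le K(\Pi_t)\le K(Z_{t/a}). \tag{2.7}$$
*If $\|T\|\le1$ and $0<\gamma<1$, then*
$$V(Z_{(1+\gamma)n/a})-e^{-\gamma^2n/4}\le V(X^n)\le V(Z_{(1-\gamma)n/b})+e^{-\gamma^2n/4}. \tag{2.8}$$
*Both (2.6) and (2.8) also hold for minimax risks. The inequalities involving $b$ require only the upper bound on the densities.*

We use two known results in the proofs. The first is the minimax theorem (Le Cam, 1955). In a dominated experiment with a compact metrizable action space, and a nonnegative loss that is lower semicontinuous in the action, the minimax risk over randomized rules is the supremum of the Bayes risks of finitely supported priors.

For squared error we take as action space a closed ball with its weak topology. For entropy loss we take the probability measures on the sample space, after identifying that space with a compact metric space by a Borel isomorphism. Both losses are convex, so randomization is unnecessary. Thus each minimax risk above is the supremum of the corresponding Bayes risks.

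The second result concerns a bounded random vector $u$ in $\mathbf R^k$, observed as $tu+B_t$, with posterior covariance $C_t$:
$$\frac d{dt}I(u;tu+B_t)=\tfrac12E\operatorname{tr}C_t,\qquad \frac d{dt}E\operatorname{tr}C_t=-E\operatorname{tr}C_t^2 . \tag{2.9}$$
See Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009).

**3. Proof of Theorem 1.** All experiments are taken to be conditionally independent given $\Theta$. For a bounded measurable map $u$ from $\Omega$ to a separable Hilbert space, put
$$v(\mathcal D)=\tfrac12E\|u(\Theta)-E[u(\Theta)\mid\mathcal D]\|^2=\tfrac14E\|u(\Theta)-u(\Theta')\|^2,$$
where $\Theta,\Theta'$ are conditionally independent draws from the posterior given $\mathcal D$. This quantity decreases when data are added. We write $v_0$ for its value with no data. Unless another map is specified, $u(\theta)=2\sqrt{p_\theta}$, so that $v(\mathcal D)=Eh^2(\Theta,\Theta')$.

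The first two lemmas show that one Gaussian observation and one sample point each carry information close to $v_0$.

**Lemma 3.1:** *For any such $u$, let $Y_t=tu(\Theta)+B_t$. Then $I(\Theta;Y_t)=\int_0^tv(Y_s)\,ds$. Moreover, with $\Theta,\Theta'$ independent,*
$$tv_0-\tfrac14t^2E\|u(\Theta)-u(\Theta')\|^4\le I(\Theta;Y_t)\le tv_0. \tag{3.1}$$

**Proof:** In finite dimensions, Jensen's inequality gives
$$E\operatorname{tr}C_s^2\le E(\operatorname{tr}C_s)^2\le E\|u-Eu\|^4\le E\|u(\Theta)-u(\Theta')\|^4 .$$
The claims follow on integrating (2.9). In general, apply this to the first $k$ coordinates and let $k\to\infty$. The informations increase to $I(\Theta;Y_t)$, and the posterior means converge in $L^2$ by martingale convergence. □

In particular, $I(\Theta;Y_t)$ is concave in $t$. Also $t\rho_t\le G_t$, and hence $d_t\le2G_t$.

**Lemma 3.2:** *Let $\Theta,\Theta'$ be independent with law $w$. Then $R_1(w)\ge v_0/2$, and for $0<\delta\le1$,*
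$$|R_1(w)-G_1(w)|\le C\bigl(\delta v_0+\delta^{-1}E\Delta(\Theta,\Theta')\bigr). \tag{3.2}$$

**Proof:** Let $\bar p=Ep_\Theta$. Relative entropy dominates squared Hellinger distance, so
$$R_1(w)=ED(p_\Theta\|\bar p)\ge E\|\sqrt{p_\Theta}-\sqrt{\bar p}\|^2\ge E\|\sqrt{p_\Theta}-E\sqrt{p_\Theta}\|^2=v_0/2 .$$

For (3.2) we may assume that $E\Delta<\infty$. Let $\psi(x)=x\log x-x+1$. The function $g(y,1)$ is positive for $y\ne1$ and tends to infinity as $y\to0$. It is asymptotic to $(y-1)^4/3$ as $y\to1$, and to $2y^2\log y$ as $y\to\infty$. Also $\psi(y^2)=2(y-1)^2+O(|y-1|^3)$ near $1$. Treating $(0,\frac12]$, $[\frac12,2]$ and $[2,\infty)$ separately, we obtain
$$|\psi(y^2)-2(y-1)^2|+\psi\bigl(1+(y-1)^2\bigr)\le C\bigl(\delta(y-1)^2+\delta^{-1}g(y,1)\bigr), \tag{3.3}$$
$$(y-1)^4/(1+y^2)\le Cg(y,1). \tag{3.4}$$
Furthermore, $g$ is convex in its second argument, because
$$\partial_z^2g(y,z)=2\bigl[(y/z)^2-1-2\log(y/z)\bigr]\ge0 .$$

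Fix $x$, and put $f=\sqrt{p_\Theta(x)}$ and $f'=\sqrt{p_{\Theta'}(x)}$. For almost every $x$, either $f=0$ almost surely or $f>0$ almost surely, since $E\Delta<\infty$. In the second case we claim that
$$\Bigl|E\Bigl[f^2\log\frac{f^2}{Ef^2}\Bigr]-2\operatorname{Var}f\Bigr|\le C\bigl(\delta\operatorname{Var}f+\delta^{-1}Eg(f,f')\bigr). \tag{3.5}$$
Both sides are homogeneous of degree two, so assume that $Ef=1$. The first expectation is then $E\psi(f^2)-\psi(1+\operatorname{Var}f)$. Jensen's inequality gives
$$0\le\psi(1+\operatorname{Var}f)\le E\psi\bigl(1+(f-1)^2\bigr),\qquad Eg(f,1)\le Eg(f,f').$$
Thus (3.5) follows from (3.3). Integrating (3.5) over $x$ bounds $|R_1(w)-v_0|$ by the right side of (3.2).

By (3.1), $|G_1(w)-v_0|\le4Eh^4(\Theta,\Theta')$. Finally, the Cauchy–Schwarz inequality and (3.4) give
$$h^4(\theta,\theta')\le2\int\frac{(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^4}{p_\theta+p_{\theta'}}\,d\lambda\le C\Delta(\theta,\theta').\qquad\square$$

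We now apply Lemma 3.2 to posterior distributions.

**Lemma 3.3:** *Let $U$ take finitely many values and be conditionally independent of the observations given $\Theta$. Suppose that, given $U$, the parameter lies in a set within which $\Delta\le\delta^2h^2+\eta$. Put*
$$W_n=\sum_{k=0}^{n-1}v(X^k,Y_{n-1-k}).$$
*Then $W_n\le2R_n(w)$, and*
$$|I(\Theta;X^n\mid U)-I(\Theta;Y_n\mid U)|\le C\delta W_n+Cn\eta/\delta. \tag{3.6}$$

**Proof:** Let $F_k=I(\Theta;X^k,Y_{n-k}\mid U)$ and $\mathcal D_k=(U,X^k,Y_{n-1-k})$. The $F_k$ are finite, because $J$ is bounded within each set. The increments of $Y$ are conditionally independent, and their sum is sufficient. Hence the chain rule gives
$$F_{k+1}-F_k=I(\Theta;X_{k+1}\mid\mathcal D_k)-I(\Theta;Y_{n-k}-Y_{n-1-k}\mid\mathcal D_k)=E[R_1(w_k)-G_1(w_k)],$$
where $w_k$ is the posterior given $\mathcal D_k$. By (3.2),
$$|F_{k+1}-F_k|\le C\bigl(2\delta\,v(\mathcal D_k)+\eta/\delta\bigr).$$
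Omitting $U$ from $\mathcal D_k$ can only increase $v$. Summing over $k$ proves (3.6).

The first assertion of Lemma 3.2, applied to the posterior given $X^k$, shows that
$$v(X^k)\le2\bigl(R_{k+1}(w)-R_k(w)\bigr). \tag{3.7}$$
Therefore $W_n\le\sum_{k<n}v(X^k)\le2R_n(w)$. □

**Proof of Theorem 1:** For b), make the sets disjoint and let $U$ be the index of the one containing $\Theta$. For either experiment,
$$I(\Theta;\mathcal D)=I(U;\mathcal D)+I(\Theta;\mathcal D\mid U),\qquad0\le I(U;\mathcal D)\le\log N .$$
So (2.2) follows from Lemma 3.3.

For a), Lemmas 3.1 and 3.2 give $R_1(w')\ge G_{1/2}(w')$ for every prior $w'$. Applying this to posteriors, as above, shows that $I(\Theta;X^k,Y_{(n-k)/2})$ is nondecreasing in $k$. This proves the inequality.

Next let $w_\pi$ put mass $\pi$ on $\theta$ and $1-\pi$ on $\theta'$, and let $m_\pi$ be the resulting law of $X^n$. Then
$$D(p_\theta^n\|m_\pi)\le R_n(w_\pi)/\pi\le D(p_\theta^n\|p_{\theta'}^n).$$
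By lower semicontinuity of $D$, and the same argument for $Y_t$,
$$R_n(w_\pi)/\pi\to nD(p_\theta\|p_{\theta'}),\qquad G_t(w_\pi)/\pi\to2th^2(\theta,\theta')\qquad(\pi\to0).$$
Using these limits for both orders of $\theta,\theta'$ proves c). If $p_\theta$ and $p_{\theta'}$ are Bernoulli laws with means $0$ and $\epsilon$, then $D(p_\theta\|p_{\theta'})/h^2(\theta,\theta')\to1$ as $\epsilon\to0$. Hence the factor $1/2$ in a) is best possible. □

**4. Proof of Theorem 2.** A fixed partition would leave the term $\log N$ of (2.2), which is too large in finite dimensions. We remove that term by choosing the set at random.

Put $b_k=\sup_wv(X^k)$ and $e_n=\max_{0\le k\le n}(k+1)b_k$. Cover $\Omega$ by $N$ balls of a small radius $r$. By Condition 2, the uniform mixture over their centers gives
$$R_n\le\log N+5nr^2,\qquad G_t\le\log N+2tr^2 .$$
Hence $R_n=o(n)$ and $G_t=o(t)$. By (3.7), $(k+1)b_k\le2R_{k+1}$, and we saw that $t\rho_t\le G_t$. Thus
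$$b_k\to0,\qquad\rho_t\to0. \tag{4.1}$$

**Lemma 4.1:** *There is a sequence $\varepsilon_n'\to0$ such that every prior satisfies*
$$|R_n(w)-G_n(w)|\le\varepsilon_n'\bigl(1+\min\{R_n(w),\,e_n+d_n\}\bigr).$$

**Proof:** Fix $0<\delta\le1$, and choose $r$ so that $\Delta\le\delta^2h^2$ when $h\le2r$. Let $\theta_1,\dots,\theta_N$ be an $r/2$-net. Define a probability vector $\kappa(\theta)$ by
$$\kappa_i(\theta)=\frac{(r-h(\theta,\theta_i))_+}{\sum_j(r-h(\theta,\theta_j))_+}.$$
The denominator is at least $r/2$, so $\kappa$ is Lipschitz, with constant $L$ say. Draw $U$ from $\kappa(\Theta)$. Given $U$, the parameter lies in a ball of radius $r$, so Lemma 3.3 applies with $\eta=0$.

For $\mathcal D=X^n$ or $Y_n$, the chain rule gives
$$I(\Theta;\mathcal D)=I(\Theta;U)+I(\Theta;\mathcal D\mid U)-I(\Theta;U\mid\mathcal D).$$
The first term is the same for both experiments. The last term is $E[H(\bar\kappa)-H(\kappa(\Theta))]$, where $H$ is Shannon entropy and $\bar\kappa=E[\kappa(\Theta)\mid\mathcal D]$. We have
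$$E\|\bar\kappa-\kappa(\Theta)\|\le L\sqrt{v(\mathcal D)},$$
and $H$ is bounded and uniformly continuous on the simplex. By (4.1), the last term tends to zero uniformly in $w$. Consequently
$$|R_n(w)-G_n(w)|\le C\delta W_n+o(1), \tag{4.2}$$
where the remainder depends on $\delta$ but not on $w$.

We know that $W_n\le2R_n(w)$. In addition, the $k$th term of $W_n$ is at most $b_k\le2e_n/n$ if $k\ge(n-1)/2$. Otherwise $n-1-k\ge n/2$, and the term is at most $\rho_{n-1-k}\le d_n/n$. So $W_n\le2e_n+d_n$. Since $\delta$ in (4.2) is arbitrary, the lemma follows. □

The next lemma replaces $e_n$ by a quantity that refers only to white noise.

**Lemma 4.2:** $e_n=O(1+d_n)$.

**Proof:** Let $n\ge2$ and $m=\lfloor n/2\rfloor$. By Lemma 3.1,
$$G_n(w)-G_m(w)\le(n-m)\rho_m\le d_n .$$
So (3.7) and Lemma 4.1 give
$$(n-m)\,v(X^n)\le2\bigl(R_n(w)-R_m(w)\bigr)\le2d_n+2(\varepsilon_n'+\varepsilon_m')(1+e_n+d_n).$$
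Since $n+1\le3(n-m)$, there is an $n_0$ such that
$$(n+1)b_n\le7d_n+1+e_n/2\qquad(n\ge n_0).$$
Both $d_n$ and $e_n$ are finite and nondecreasing. Taking the maximum over indices up to $n$ yields $e_n\le\max\{e_{n_0},14d_n+2\}$. □

**Proof of Theorem 2:** For large $n$, Lemma 4.1 implies $R_n(w)\le2G_n(w)+1$. Together with Lemmas 4.1 and 4.2, this gives (2.3), after enlarging finitely many of the $\varepsilon_n$. The minimax assertions follow by taking suprema over $w$ and noting that $G_n\ge G_1>0$.

For b), the Bayes risk of estimating the density from $X^k$ is $R_{k+1}(w)-R_k(w)$, which is nonincreasing in $k$. With $l=\lfloor\gamma n\rfloor$, we therefore have
$$\frac{R_{n+l}(w)-R_n(w)}l\le R_{n+1}(w)-R_n(w)\le\frac{R_n(w)-R_{n-l}(w)}l .$$
Replace $R$ by $G$ in the two outer expressions. By (2.3), the errors are those stated in (2.4), uniformly in $w$. By Lemma 3.1, the new left side is at least $v(Y_{(1+\gamma)n})$, and the new right side is at most $v(Y_{(1-\gamma)n})$. Taking suprema over $w$ proves (2.4).

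If $\rho_t\sim ct^{-\alpha}$, both errors are $o(n^{-\alpha})$, and we let $\gamma\to0$. □

**5. Proofs of Theorems 3 and 4.** We first need the fact that a contraction of the signal cannot increase Gaussian information. In finite dimensions this is due to Aishwarya and Li (2025). It also follows from an exchange argument.

**Lemma 5.1:** *Let $u,\tilde u$ be bounded measurable maps into separable Hilbert spaces, with $\|u(\theta)-u(\theta')\|\le\|\tilde u(\theta)-\tilde u(\theta')\|$ for all $\theta,\theta'$. Then*
$$I(\Theta;tu(\Theta)+B_t)\le I(\Theta;t\tilde u(\Theta)+B_t).$$

**Proof:** By (3.1), for every prior, observing $u$ for time $\tau$ gives at most $O(\tau^2)$ more information than observing $\tilde u$ for time $\tau$. The constant does not depend on the prior. Divide $[0,t]$ into $k$ equal intervals and exchange them one at a time, as in Lemma 3.3. The total error is $O(1/k)$. □

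**Proof of Theorem 3:** The ellipsoid is compact in $\ell^2$, and $\theta\mapsto\sqrt{p_\theta}$ is continuous and one to one. Hence Condition 1 holds. If $h(\theta_k,\theta_k')\to0$, then along a subsequence both parameters have the same limit in $\ell^2$, so Condition 2 holds as well. By Theorem 2, it suffices to show that $G_n\sim\Gamma_n$.

For fixed $\theta$, choose coordinates that are orthonormal for $\langle\cdot,I(\theta)\,\cdot\rangle$ and in which $\|z\|_A^2=\sum\alpha_j^2z_j^2$, with $0<\alpha_j\uparrow\infty$. Hadamard's inequality and the usual water-filling calculation give
$$\Gamma(\theta,x)=\tfrac12\sum_j\log_+(\mu/\alpha_j^2),\qquad\text{where }\sum_j(\mu-\alpha_j^2)_+=x. \tag{5.1}$$
Since the normal law maximizes entropy for a given variance, every random $\zeta$ with $E\|\zeta\|_A^2<\infty$ satisfies
$$I\bigl(\zeta;tI(\theta)^{1/2}\zeta+B_t\bigr)\le\Gamma\bigl(\theta,\,tE\|\zeta-E\zeta\|_A^2\bigr). \tag{5.2}$$
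The function $\Gamma(\theta,\cdot)$ is concave, increasing, unbounded and zero at zero. Thus $\Gamma(\theta,cx)\le c\Gamma(\theta,x)$ for $c\ge1$. Also, $I(\theta)\le cI(\theta')$ implies $\Gamma(\theta,x)\le\Gamma(\theta',cx)$.

We begin with the upper bound. Choose $c_0\ge1$ with $I(\theta)\le c_0I(0)$ on $\Omega$, and fix $0<\epsilon<1/(3c_0)$. The function $\|\cdot\|_A$ is lower semicontinuous. We may therefore cover $\Omega$ by finitely many relatively open balls $O_1,\dots,O_N$, with centers $\theta_i$ that include $0$, such that on the closure of $O_i$:

- $4h^2$ lies between $1-\epsilon$ and $1+\epsilon$ times the quadratic form of $I(\theta_i)$;
- $I(\theta)\le(1+\epsilon)I(\theta_i)$;
- $1-\|\theta\|_A^2\le\beta_i+\epsilon^2$, where $\beta_i=1-\|\theta_i\|_A^2$.

Put $M_n=\max_i\Gamma(\theta_i,n\beta_i)$, which tends to infinity. For every $i$,
$$\Gamma\bigl(\theta_i,(1+\epsilon)n(\beta_i+\epsilon^2)\bigr)\le(1+\epsilon)^2M_n. \tag{5.3}$$
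If $\beta_i\ge\epsilon$, this follows from concavity. Otherwise the left side is at most $\Gamma(\theta_i,3\epsilon n)\le\Gamma(0,n)\le M_n$. In particular,
$$M_n\le\Gamma_n\le(1+\epsilon)^2M_n. \tag{5.4}$$

A prior $w$ on $O_i$ has its mean in the closure of $O_i$. Hence
$$E\|\Theta-E\Theta\|_A^2\le1-\|E\Theta\|_A^2\le\beta_i+\epsilon^2 .$$
Lemma 5.1, (5.2) and (5.3) then give $G_n(w)\le(1+\epsilon)^2M_n$. Conditioning a general prior on the first ball that contains $\Theta$, we obtain
$$G_n\le\log N+(1+\epsilon)^2M_n. \tag{5.5}$$

For the lower bound, fix $i$ with $\beta_i>0$. Use (5.1) at $\theta_i$ with $x=(1-\epsilon)n\beta_i$. Let $\zeta$ have independent centered normal coordinates with variances
$$\sigma_j^2=\frac{(\mu-\alpha_j^2)_+}{n\alpha_j^2}.$$
With $Y=nI(\theta_i)^{1/2}\zeta+B_n$, we have $I(\zeta;Y)=\Gamma(\theta_i,x)$ and $E\|\zeta\|_A^2=(1-\epsilon)\beta_i$.

As $n\to\infty$, we have $\mu\to\infty$. Also $\mu/n\to0$, because $\frac\mu2\,\#\{j:\alpha_j^2\le\mu/2\}\le x\le n$. Since $\alpha_j^2\sigma_j^2\le\mu/n$, the variances of $\|\zeta\|_A^2$ and $\langle\theta_i,\zeta\rangle_A$ tend to zero. So does $\sum\sigma_j^2$, since each term tends to zero and the sum over $j\ge k$ is at most $\alpha_k^{-2}$. It follows that the event $F=\{\theta_i+\zeta\in O_i\}$ has probability tending to one.

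Now
$$\Gamma(\theta_i,x)\le\log2+P(F)\,I(\zeta;Y\mid F)+P(F^c)\,I(\zeta;Y\mid F^c).$$
By (5.2) and concavity, the last term is at most
$$\Gamma(\theta_i,x)\Bigl(P(F^c)+\frac{E[\|\zeta\|_A^2\mathbf 1_{F^c}]}{(1-\epsilon)\beta_i}\Bigr)=o\bigl(\Gamma(\theta_i,x)\bigr),$$
because $\|\zeta\|_A^2$ is bounded in $L^2$. Let $w$ be the law of $\theta_i+\zeta$ given $F$. By Lemma 5.1 and concavity of information in the observation time,
$$G_n(w)\ge(1-\epsilon)\,I(\zeta;Y\mid F)\ge\bigl((1-\epsilon)^2-o(1)\bigr)\Gamma(\theta_i,n\beta_i).$$
Maximizing over the finitely many $i$ gives $G_n\ge((1-\epsilon)^2-o(1))M_n$. Combine this with (5.4) and (5.5), and let $\epsilon\to0$. □

**Proof of Theorem 4:** We first compute the reduction in Bayes risk produced by a short experiment. For any prior, put
$$\bar p=Ep_\Theta,\qquad\tilde T=T(\Theta)-ET(\Theta),\qquad c(x)=E[\tilde T\,p_\Theta(x)],$$
and let $V_0=E\|\tilde T\|^2$. The remainders below depend only on $b$ and $\sup\|T\|$.

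The sample $\Pi_\tau$ has one point with probability $\tau+O(\tau^2)$, and more than one with probability $O(\tau^2)$. Given the single point $x$, the posterior mean of $\tilde T$ is $c(x)/\bar p(x)$. Therefore
$$V_0-V(\Pi_\tau)=\tau\int\frac{\|c\|^2}{\bar p}\,d\lambda+O(\tau^2). \tag{5.6}$$

For white noise, let $u_\theta=p_\theta/\sqrt{p_0}$, so that $\|u_\theta\|^2\le b$. The likelihood ratio with respect to pure noise is
$$L_\theta=\exp\bigl(\langle u_\theta,B_\tau\rangle-\tau\|u_\theta\|^2/2\bigr).$$
Writing $E_0$ for expectation under pure noise and $E_w$ for the prior average, we have
$$V_0-V(Z_\tau)=E_0\,\frac{\|E_w[\tilde TL_\Theta]\|^2}{E_wL_\Theta}.$$

In $L^4$ under pure noise, uniformly in $\theta$, the variables $\langle u_\theta,B_\tau\rangle$ and $L_\theta-1-\langle u_\theta,B_\tau\rangle$ are $O(\sqrt\tau)$ and $O(\tau)$, respectively. By Jensen's inequality, $1/E_wL_\Theta$ is bounded in $L^4$. Hence $1/E_wL_\Theta=1+O(\sqrt\tau)$ in $L^2$. Since $E_w\tilde T=0$, Hölder's inequality gives
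$$V_0-V(Z_\tau)=E_0\bigl\|E_w[\tilde T\langle u_\Theta,B_\tau\rangle]\bigr\|^2+O(\tau^{3/2})=\tau\int\frac{\|c\|^2}{p_0}\,d\lambda+O(\tau^{3/2}). \tag{5.7}$$

Every prior has $ap_0\le\bar p\le bp_0$. Apply (5.6) and (5.7) to the posterior given any earlier data $\mathcal D$. For further independent observations, this gives
$$V(\mathcal D,Z_{\tau/a})-O(\tau^{3/2})\le V(\mathcal D,\Pi_\tau)\le V(\mathcal D,Z_{\tau/b})+O(\tau^{3/2}).$$
The experiment $\Pi_t$ is equivalent to $k$ independent copies of $\Pi_{t/k}$, and likewise for $Z_t$. Exchanging the copies one at a time proves (2.6) with an error $O(k^{-1/2})$. Now let $k\to\infty$.

For (2.7), let $\xi$ be Bernoulli with mean $\pi$, draw $\Theta$ from $w_\xi$, and take $T(\Theta)=E[\xi\mid\Theta]$. If $m_1,m_0$ are the two marginal densities of $\mathcal D$, then
$$\operatorname{Var}T-V(\mathcal D)=\pi^2(1-\pi)^2\chi_\pi,\qquad\chi_\pi=\int\frac{(m_1-m_0)^2}{\pi m_1+(1-\pi)m_0}.$$
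Thus (2.6) orders the quantities $\chi_\pi$ of the three experiments. Taylor's formula for $x\log x$ gives $K(\mathcal D)=\int_0^1(1-\pi)\chi_\pi\,d\pi$, and (2.7) follows. This passage from quadratic divergences to relative entropy is of the kind used by Makur and Polyanskiy (2018).

Finally, $V(\Pi_t)$ is the Poisson average of $V(X^k)$, which is nonincreasing in $k$ and lies in $[0,1]$ when $\|T\|\le1$. A Poisson variable with mean $(1+\gamma)n$ is below $n$ with probability at most $e^{-\gamma^2n/4}$. The same bound holds for the probability that one with mean $(1-\gamma)n$ is above $n$. This proves (2.8). The minimax statements follow by taking suprema over priors. □

**6. Applications.** We apply the theorems to finite dimensional families, to classes with little or no smoothness, to Sobolev classes, and to the estimation of functionals.

Suppose first that Conditions 1 and 2 hold and that the doubling dimension is finite. That is, every Hellinger ball can be covered by a fixed number of balls of half the radius. Consider least squares in (1.3) over a maximal $t^{-1/2}$-separated subset. At most $C^{j+1}$ of its points lie within $2^jt^{-1/2}$ of the truth. For $j\ge3$, each point beyond distance $2^{j-1}t^{-1/2}$ is selected with probability at most $\exp(-c4^j)$. Summing over $j$ gives $\rho_t=O(1/t)$. Hence $d_n$ is bounded, and
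$$\sup_w|R_n(w)-G_n(w)|\to0 .$$
This covers every compact subset of an identifiable parametric family in which $J$ and $4h^2$ have their usual quadratic expansions, locally uniformly and with nonsingular information. The subset need not have an interior, and the priors may be discrete, singular or dependent on $n$.

Next consider any equicontinuous family of densities on a cube that is bounded above and away from zero. Its uniform closure is compact, so on that closure the Hellinger and uniform metrics are uniformly equivalent. By (2.1), Conditions 1 and 2 hold. Thus $R_n\sim G_n$ for every modulus of continuity, and in particular for every positive Hölder exponent. Whenever $\rho_t$ has exact order $t^{-\alpha}$ with $0<\alpha\le1$, (2.4) becomes
$$(1-o(1))\,\rho_{(1+\gamma)n}\le r_n\le(1+o(1))\,\rho_{(1-\gamma)n}.$$

Theorem 1 also reaches some classes that violate Condition 2. Take the nonincreasing densities on $[0,1]$ with values in $[a,b]$, where $0<a<1<b$. For each of the $O(1/\delta)$ levels $ae^{j\delta}\le b$, record the interval of length $1/n$ in which the density crosses that level. Two densities with the same record have log ratio at most $\delta$ outside a set of length $O(1/(n\delta))$. So (2.2) gives
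$$|R_n-G_n|\le C\delta R_n+O(\delta^{-2}+\delta^{-1}\log n).$$
The class contains smooth subfamilies of every dimension, so $R_n/\log n\to\infty$ by (1.2). Hence $R_n\sim G_n$ here too.

We now evaluate (2.5). Let $s\ge1$ be an integer, and let $\theta$ range over the periodic functions on $[0,1]$ with mean zero and $\|\theta^{(s)}\|_2\le L$. Suppose that Condition 3 holds and that, up to a form of finite rank,
$$\langle f,I(\theta)f\rangle=\int f^2\omega_\theta$$
with $\omega_\theta$ positive and continuous. Weyl's law for this weighted eigenvalue problem (Birman and Solomyak, 1980) states that the numbers in (5.1) satisfy
$$\alpha_j\sim L^{-1}\Bigl(\pi j\Big/\int\omega_\theta^{1/(2s)}\Bigr)^s .$$
If $k$ terms in (5.1) are positive, then $\Gamma(\theta,x)\sim sk$ and $x\sim\frac{2s}{2s+1}k\alpha_k^2$. By (5.4), the limit may be interchanged with the supremum over $\theta$. Therefore
$$R_n\sim s\left[\frac{(2s+1)\,n}{2s\,\pi^{2s}}\ \sup_\theta\ \bigl(L^2-\|\theta^{(s)}\|_2^2\bigr)\Bigl(\int\omega_\theta^{1/(2s)}\Bigr)^{2s}\right]^{1/(2s+1)}. \tag{6.1}$$

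For the densities $p_\theta=e^\theta/\int e^\theta$, convergence in $L^2$ within the ball implies uniform convergence. Taylor expansion then verifies Condition 3, with $\langle f,I(\theta)f\rangle=\operatorname{Var}_\theta f$ and $\omega_\theta=p_\theta$. By Jensen's inequality the supremum in (6.1) is attained at $\theta=0$, and
$$R_n\sim s\left(\frac{(2s+1)L^2n}{2s\,\pi^{2s}}\right)^{1/(2s+1)}.$$
For Poisson regression with a uniform random covariate and mean $e^{\theta}$, Condition 3 holds in the same way, with $\omega_\theta=e^\theta$. The supremum then grows exponentially in $L$. So for large $L$, the nearly least favorable priors constructed in Section 5 concentrate around a nonconstant function.

Finally, consider densities on $[0,1]$ with values in $[a,b]$, where $a>0$, and take $p_0=1$. Suppose that the minimax risk $V^*$ of a bounded functional satisfies $V^*(Z_{2t})\ge cV^*(Z_t)>0$ for all large $t$. Then (2.8) shows that $V^*(X^n)$ and $V^*(Z_n)$ have the same order. This holds for every such class and every such functional, with no smoothness required of either.

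The restriction on the loss in Theorem 4 cannot be removed. Fix $0<s<1/2$ and $\gamma>0$ with $2s(1+\gamma)<1$. Put $k=\lfloor n^{1+\gamma}\rfloor$ and $\delta=k^{-s}$. Let $\phi\ne0$ be smooth and supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. For independent uniform signs $\theta_i$, set
$$p_\theta(x)=1+\delta\sum_{i=0}^{k-1}\theta_i\,\phi(kx-i).$$
These densities lie in a fixed Hölder ball of order $s$ and tend uniformly to $1$. Let the task be to choose signs $\hat\theta_i$ that make $A=\sum\hat\theta_i\theta_i$ large.

From $Z_n$, the signs of the observed coefficients give $EA\ge2c\,\delta\sqrt{nk}$ for some $c>0$, and $\operatorname{Var}A\le k$. Since $\delta\sqrt n\to\infty$, the event $A\ge c\,\delta\sqrt{nk}$ has probability tending to one.

Now take a sample of size $Mn$, with $M$ fixed. The signs are independent under the posterior. The posterior mean of $\theta_i$ is at most $2\delta$ times the number of observations in the $i$th cell, in absolute value. For every choice of $\hat\theta$, therefore, $A$ has posterior mean at most $2\delta Mn=o(\delta\sqrt{nk})$ and posterior variance at most $k$. The same event now has probability tending to zero.

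Thus, for a zero–one loss, no constant multiple of the sample size matches white noise on this class. For entropy loss and squared error, Theorems 2 and 4 apply to it.
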